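# The price of a small variance in the optimal control of diffusion equations with rough random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what it costs to reduce the standard deviation of the state in the distributed control of $-\nabla\cdot(a\nabla y)=u$, when the control may depend on the realization of $a$. The domain is convex. The coefficient is uniformly elliptic, has constant mean, and has root mean square increments of order $r^H$, $0<H<1$, at small distances $r$. Every state then satisfies $\|\nabla y\|^2\le C\|u\|^{1+H}\|\mathrm{std}(y)\|^{1-H}$, with optimal exponents. As a result, a variance penalty $\alpha$ and a control penalty $\beta\le1$ together create an $H^1$ penalty of weight $(1+\alpha)^{(1-H)/2}\beta^{(1+H)/2}$. For fixed $\beta$, the optimal state tends to zero as $\alpha\to\infty$. For stationary coefficients we identify the second order equation that governs this limit. We also show that stochastic Galerkin discretizations stop the decay at a level set by the mesh and by the truncation of the random field.

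---

Control problems with uncertain coefficients are often made risk-averse by adding the variance of the state to the cost. A standard model, considered by Rosseel and Wells [15] and by Benner, Onwunta and Stoll [2], is to minimize

$$\mathcal J(y,u)=\frac12\|y-\bar y\|^2+\frac\alpha2\|\mathrm{std}(y)\|^2+\frac\beta2\|u\|^2 \tag{1}$$

subject to

$$-\nabla\cdot(a\nabla y)=u\ \text{ in }\mathcal D\times\Omega,\qquad y=0\ \text{ on }\partial\mathcal D\times\Omega. \tag{2}$$

Here $\|\cdot\|$ is the norm of $L^2(\mathcal D)\otimes L^2(\Omega)$, and the control is a random field. It may therefore seem that the variance can be removed altogether: choose a deterministic profile $m$ and apply $u=-\nabla\cdot(a\nabla m)$. For a smooth coefficient this works at a finite price. The experiments in [2], however, use an exponential covariance. Such a field has no square integrable gradient, and the recipe is admissible only because its Karhunen–Loève expansion (KLE) has been truncated. This leads to our question. *What does a small variance really cost, and does the discrete problem charge the right price?*

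We answer it on convex domains, for uniformly elliptic coefficients with constant mean and root mean square increments of order $r^H$. The exponential covariance has $H=1/2$. We take $\beta\le 1$ throughout.

- Keeping the state within root mean square distance $\varepsilon$ of a nonzero smooth profile requires a control of norm comparable to $\varepsilon^{-(1-H)/(1+H)}$ as $\varepsilon\to0$ (Corollary 1).
- For deterministic targets, the optimal cost is equivalent to that of a deterministic problem with an additional $H^1$ penalty. The equivalence is uniform in $\alpha$, $\beta$, the mesh size and the resolution of the field (Theorem 2). It extends to the implicit Euler discretization of the parabolic problem (Theorem 5).
- For fixed $\beta$ and a target with nonzero mean, the optimal state decays like $\alpha^{-(1-H)/2}$ (Theorem 3). If $a$ is stationary, it is asymptotic to the solution of a second order equation (Theorem 4).
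- Consider the test problem of [2] with standard deviation $\sigma$, $N$ KLE terms and a fixed chaos degree $n$ such that $2\sigma\sqrt n<1$. For fixed $\beta$, a target with nonzero mean, large $\alpha$ and small mesh size $h$, the computed state has size $\alpha^{-1/4}+h+N^{-1}\log(1+N)$ (Corollary 2).

Earlier work on such problems has concentrated on approximation and on solvers. Schur complement preconditioners for (1)–(2) are developed in [2] and, more recently, by Li, Onwunta and Sousedík [9]. Chen and Ghattas [5] study polynomial approximation of stochastic controls without a variance term. Mean-variance problems with deterministic controls are treated in [1, 12]. Comparison with $u=0$ gives the elementary bound $\|\mathrm{std}(y)\|\le\alpha^{-1/2}\|\bar y\|$ at the optimum, but this says nothing about the mean. We know of no earlier lower bound on the cost of variance reduction for this model.

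Several of our tools come from elsewhere. Balancing two norms with a free parameter is the $K$-functional method of interpolation theory [3]. An $H^1$ penalty on the state is known as energy regularization when it is imposed deliberately [11]. The limit equation uses correctors with a zeroth order term and oscillating test functions, as in homogenization [8, 13]. In contrast to the homogenization of control problems, see for example [10], our coefficient is fixed, and the small length scale is created by the cost functional.

Section 1 sets up the continuous and discrete problems in a common framework. Section 2 contains the main results for the steady-state equation, and Section 3 treats the unsteady one. Section 4 applies the theory to two coefficients with exponential covariance.

## 1 Problem statement

Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded convex domain. The spatial space $V$ is one of the following:

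- $H_0^1(\mathcal D)$, in which case we put $h=0$ and let $I_h$ be the identity;
- the $\mathbf P_1$ or $\mathbf Q_1$ subspace of $H_0^1(\mathcal D)$ on an affine, shape-regular, quasi-uniform mesh of a polytope $\mathcal D$, with mesh size $h\le1$ and nodal interpolant $I_h$.

Let $X$ be the closure of $V$ in $L^2(\mathcal D)$. The stochastic space $Y$ is a closed subspace of $L^2(\Omega)$ that contains the constants and every $a(x)$. Its norm is written $|\cdot|_Y$. The choice $Y=L^2(\Omega)$ means no stochastic discretization, while a polynomial chaos space gives the stochastic Galerkin method.

We minimize (1) over $y\in W:=V\otimes Y$ and $u\in X\otimes Y$, subject to

$$\mathcal B(y,v):=\mathbb E\int_{\mathcal D}a\nabla y\cdot\nabla v\,dx=\langle u,v\rangle\qquad\forall v\in W.$$

Let $A$ be the self-adjoint operator on $X\otimes Y$ defined by $\mathcal B$, so that the constraint reads $u=Ay$. Let $L$ be the operator on $X$ defined by the Dirichlet form on $V$. In the matrix notation of [2], $A=\mathcal M^{-1}\mathcal K$ and $L=M^{-1}K_0$. Note that $\|\mathrm{std}(y)\|=\|y-\mathbb Ey\|\le\|y-m\|$ for every deterministic $m$.

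### 1.1 Assumptions on the random input

Let $\mathbf a(x)$ be the operator on $Y$ given by multiplication by $a(x)$ followed by projection onto $Y$. Put $\theta(x)=\mathbf a(x)^{-1}1$. We assume throughout that $\mathbb Ea\equiv1$, and that there are $H\in(0,1)$, $\delta\in[0,1]$ and $c_0\ge1$ such that, for $x,x'\in\overline{\mathcal D}$ and $r=|x-x'|$:

- **(A1)** $c_0^{-1}I\preceq\mathbf a(x)\preceq c_0I$;
- **(A2)** $|a(x)-a(x')|_Y+|\theta(x)-\theta(x')|_Y\le c_0\,r(r+\delta)^{H-1}$;
- **(A3)** $|a(x)-a(x')|_Y\ge c_0^{-1}r^H$ whenever $c_0\delta\le r\le c_0^{-1}$.

The length $\delta$ is the resolution of the field, and $\delta=0$ means roughness on all scales. If $Y=L^2(\Omega)$, then (A1) is the usual uniform ellipticity and $\theta=1/a$, so the bound on $\theta$ follows from that on $a$. In this case (A2) and (A3) concern only the covariance. The realizations may be discontinuous, and no smallness of the variance is required.

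The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\mathcal D$, $H$, $c_0$ and the mesh regularity, unless we say otherwise. For $0<t\le1$ set

$$\Lambda_t=(t+h+\delta)^{H-1},\qquad \|v\|_t^2=\|v\|^2+t^2\|\nabla v\|^2,\qquad \|f\|_{t*}=\sup_{0\neq v\in W}\frac{\langle f,v\rangle}{\|v\|_t}.$$

Then $1/3\le\Lambda_t\le t^{H-1}$ and $\Lambda_{\varepsilon t}\le\varepsilon^{H-1}\Lambda_t$ for $\varepsilon\le1$.

For $m\in V$ we regard $Am$ and $Lm$ as functionals on $W$. Since $\langle Lm,v\rangle=\mathcal B(m,\mathbb Ev)$, we have $\|Lm\|_{t*}\le\|Am\|_{t*}$. The Riesz representative of $Lm$ for the norm $\|\cdot\|_t$ is $Lm'$, where $m'=(I+t^2L)^{-1}m$. As $m-m'=t^2Lm'$, this gives

$$\|Lm'\|^2+t^{-2}\|\nabla(m-m')\|^2=\|Lm\|_{t*}^2. \tag{3}$$

Besides the usual inverse and interpolation estimates, we need the following classical facts.

**Proposition 1.** [4, 7] *If $w\in H_0^1(\mathcal D)$ and $\Delta w\in L^2(\mathcal D)$, then $\|w\|_{H^2}\lesssim\|\Delta w\|$, and the Ritz projection $w_h\in V$ satisfies $\|\nabla(w-w_h)\|\lesssim h\|\Delta w\|$. Moreover, if $S$ is the set of points of $\mathcal D$ within distance $s$ of the boundary, then $\|f\|_{L^2(S)}^2\lesssim s\|f\|\,\|f\|_{H^1}$ for all $f\in H^1(\mathcal D)$.*

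## 2 The steady-state control problem

### 2.1 A trade-off between control and standard deviation

We begin by comparing $A$ with the mean operator $L$. The second estimate below says that the mean of a state inherits regularity from the covariance.

**Lemma 1.** *Let $0<t\le1$. For $m\in V$ and $y\in D(A)$,*

$$\|Am\|_{t*}\lesssim\|Lm\|_{t*}+\Lambda_t\|\nabla m\|,\qquad \|L\,\mathbb Ey\|_{t*}\lesssim\|Ay\|+\Lambda_t\|\nabla y\|.$$

*Proof.* Let $g$ be $a$ or $\theta$, viewed as a $Y$-valued function. Extend it to $\mathbb R^d$ through the nearest point projection onto $\overline{\mathcal D}$, and let $\tilde g$ be its mollification at scale $t+h$. By (A1) and (A2),

$$|\tilde g|_Y\lesssim1,\qquad |g-\tilde g|_Y\lesssim(t+h)\Lambda_t,\qquad|\nabla\tilde g|_Y\lesssim\Lambda_t.$$

For $\phi\in V$ we claim that

$$\|I_h(\tilde g\phi)\|\lesssim\|\phi\|,\qquad\|\nabla I_h(\tilde g\phi)-g\nabla\phi\|\lesssim\Lambda_t\|\phi\|_t. \tag{4}$$

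If $h=0$, this is the product rule. If $h>0$, the first bound follows by comparing nodal values. For the second, fix a point $x_T$ in each element $T$. The interpolant reproduces $\tilde g(x_T)\phi$, and the remainder has nodal values of size $O(h\Lambda_t\max_T|\phi|)$. Inverse estimates give

$$\|\nabla I_h(\tilde g\phi)-\tilde g(x_T)\nabla\phi\|_T\lesssim\Lambda_t\|\phi\|_T .$$

Replacing $\tilde g(x_T)$ by $g$ costs $O((t+h)\Lambda_t\|\nabla\phi\|)$, and $(t+h)\|\nabla\phi\|\lesssim\|\phi\|_t$. This proves (4).

The same argument applies with the product replaced by the inner product of $Y$. Thus, for $v\in W$, the function $w=I_h\mathbb E[\tilde av]\in V$ satisfies

$$\|w\|\lesssim\|v\|,\qquad\|\nabla w-\mathbb E[a\nabla v]\|\lesssim\Lambda_t\|v\|_t.$$

Since $t\Lambda_t\le1$, we also have $\|w\|_t\lesssim\|v\|_t$. The first assertion now follows from

$$\mathcal B(m,v)=\int\nabla m\cdot\mathbb E[a\nabla v]=\langle Lm,w\rangle+O(\Lambda_t\|\nabla m\|\|v\|_t).$$

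For the second assertion it suffices to test with $\phi\in V$. Put $v=I_h(\tilde\theta\phi)\in W$. Using $\mathbf a\theta=1$ and (4),

$$\int\nabla\mathbb Ey\cdot\nabla\phi=\int(\mathbf a\nabla y,\theta\nabla\phi)_Y=\langle Ay,v\rangle+O(\Lambda_t\|\nabla y\|\|\phi\|_t),$$

and $\|v\|\lesssim\|\phi\|$. $\square$

The next lemma is the only place where the roughness assumption (A3) is used directly.

**Lemma 2.** *For $m\in V$ and $0<t\le1$, we have $\Lambda_t\|\nabla m\|\lesssim\|Am\|_{t*}$.*

*Proof.* Put $F=\|Am\|_{t*}$ and $s=K(t+h+\delta)$, where the constant $K>c_0$ is fixed below. Testing with $m$ and using the Poincaré inequality gives $\|\nabla m\|\lesssim F$. This settles the case $s>c_0^{-1}$, so we assume $s\le c_0^{-1}$.

*Step 1: $\nabla m$ is nearly constant on scale $s$.* Take $m'$ as in (3), and let $\tilde m\in H_0^1(\mathcal D)$ solve $-\Delta\tilde m=Lm'$. Then $m'$ is the Ritz projection of $\tilde m$. By (3) and Proposition 1,

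$$\|\tilde m\|_{H^2}\lesssim F,\qquad\|\nabla(m-\tilde m)\|\lesssim sF.$$

Consider those cubes $Q$ of a grid of side $6s$ that lie in $\mathcal D$, and let $p_Q$ be the average of $\nabla\tilde m$ over $Q$. The Poincaré inequality yields

$$\sum_Q\|\nabla m-p_Q\|_Q^2\lesssim s^2F^2. \tag{5}$$

The cubes cover $\mathcal D$ up to a boundary strip of width $O(s)$. By Proposition 1, this strip contributes $O(sF\|\nabla m\|+s^2F^2)$ to $\|\nabla m\|^2$. Young's inequality therefore gives

$$\|\nabla m\|^2\lesssim\sum_Qs^d|p_Q|^2+s^2F^2. \tag{6}$$

*Step 2: a test function that detects $p_Q$.* Fix $\varepsilon\in(0,1)$ with $4c_0^2\varepsilon^H\le1$, and let $\varrho$ be a standard mollifier of radius $\varepsilon s$. Let $x_Q$ be the centre of $Q$, and let $e$ be a unit vector with $p_Q=|p_Q|e$. Define

$$\psi(x)=s^{d-1}\int_0^s\varrho(x-x_Q-re)\,dr.$$

This function is supported within distance $2s$ of $x_Q$, and $|D^k\psi|\lesssim s^{-k}$ for $k\le2$. Moreover,

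$$\int a\,\partial_e\psi\,dx=s^{d-1}\big[(a*\varrho)(x_Q)-(a*\varrho)(x_Q+se)\big].$$

By (A2) and (A3), the $Y$-norm of this quantity is at least

$$s^{d-1}\big(c_0^{-1}s^H-2c_0(\varepsilon s)^H\big)\ge \frac{s^{d-1+H}}{2c_0}.$$

The function $\psi_Q=I_h\psi$ is supported in $Q$. We have $|\nabla(\psi-\psi_Q)|\lesssim hs^{-2}$ and $\int\partial_e(\psi-\psi_Q)=0$. Subtracting $a(x_Q)$ and using (A2), we see that replacing $\psi$ by $\psi_Q$ changes the integral by at most $C(h/s)s^{d-1+H}$. Here $C$ does not depend on $K$, and $h/s\le1/K$. We fix $K$ so large that half of the lower bound survives. Then $\eta_Q=\int a\nabla m\cdot\nabla\psi_Q\,dx\in Y$ satisfies

$$s^{d-1+H}|p_Q|\lesssim|\eta_Q|_Y+s^{d/2-1}\|\nabla m-p_Q\|_Q. \tag{7}$$

*Step 3: summation.* Let $v=\sum_Q\psi_Q\eta_Q\in W$. Then

$$\mathcal B(m,v)=\sum_Q|\eta_Q|_Y^2,\qquad\|v\|_t^2\lesssim s^d\sum_Q|\eta_Q|_Y^2.$$

Hence $\sum_Q|\eta_Q|_Y^2\lesssim s^dF^2$. Squaring (7), summing and using (5) gives $s^{2H-2}\sum_Qs^d|p_Q|^2\lesssim F^2$. Together with (6), this proves the lemma. $\square$

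We are now ready for the estimate on which the rest of the paper depends.

**Theorem 1.** *Assume (A1)–(A3). For all $y\in D(A)$ and $0<\ell\le1$,*

$$\Lambda_\ell\|\nabla y\|+\|A\,\mathbb Ey\|_{\ell*}\lesssim\|Ay\|+\ell^{-2}\|\mathrm{std}(y)\|. \tag{8}$$

*Proof.* Write $m=\mathbb Ey$, $z=y-m$ and $G=\Lambda_\ell\|\nabla y\|$. Let $q$ denote the right-hand side of (8). The identity

$$\mathcal B(m,v)=\langle Ay,v\rangle-\mathcal B(z,v)\qquad\forall v\in W \tag{9}$$

shows that $\|Am\|_{\ell*}\lesssim q+\ell^{-1}\|\nabla z\|$. By Lemma 2 and $\Lambda_\ell\le\ell^{-1}$, it follows that

$$G+\|Am\|_{\ell*}\lesssim q+\ell^{-1}\|\nabla z\|. \tag{10}$$

We bound $\nabla z$ by passing to a finer scale $t=\varepsilon\ell$, with $0<\varepsilon\le1$. Combining the two parts of Lemma 1 gives

$$F:=\|Am\|_{t*}\lesssim q+\varepsilon^{H-1}G.$$

Now take $v=z$ in (9) and use $\|z\|\le\ell^2q$:

$$\|\nabla z\|^2\lesssim\ell^2q^2+F\big(\ell^2q+\varepsilon\ell\|\nabla z\|\big).$$

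By Young's inequality,

$$\ell^{-1}\|\nabla z\|\lesssim\varepsilon^{-1}q+\varepsilon F\lesssim\varepsilon^{-1}q+\varepsilon^HG,$$

with constants independent of $\varepsilon$. Insert this into (10), and choose $\varepsilon$ so small that the term $\varepsilon^HG$ is absorbed on the left. $\square$

For the converse direction we turn a deterministic profile into an admissible state by means of

$$R=(I+\ell^4A^2)^{-1}.$$

**Lemma 3.** *For $m\in D(L)$ and $0<\ell\le1$,*

$$\|ARm\|+\ell^{-2}\|Rm-m\|\lesssim\|Lm\|+\Lambda_\ell\|\nabla m\|.$$

*Proof.* Let $\nu$ be the spectral measure of $m$ for $A$. Then

$$\|ARm\|^2+\ell^{-4}\|Rm-m\|^2=\int\frac{\lambda^2\,d\nu}{1+\ell^4\lambda^2}\le2\int\frac{\lambda^2\,d\nu}{1+\ell^2\lambda}=2\sup_{v}\frac{\mathcal B(m,v)^2}{\|v\|^2+\ell^2\mathcal B(v,v)}. \tag{11}$$

By (A1), the right-hand side is comparable to $\|Am\|_{\ell*}^2$. It remains to apply Lemma 1. $\square$

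**Corollary 1.** *Assume (A1)–(A3) with $h=\delta=0$. Whenever $u=Ay$,*

$$\|\nabla y\|^2\lesssim\|u\|^{1+H}\,\|\mathrm{std}(y)\|^{1-H}. \tag{12}$$

*Moreover, for each nonzero $m\in H^2(\mathcal D)\cap H_0^1(\mathcal D)$ and all sufficiently small $\varepsilon>0$,*

$$\inf\{\|Ay\|:\ y\in D(A),\ \|y-m\|\le\varepsilon\}\asymp\|\nabla m\|^{\frac2{1+H}}\,\varepsilon^{-\frac{1-H}{1+H}}. \tag{13}$$

*In particular, the exponent of $\|\mathrm{std}(y)\|$ in (12) cannot be increased at the expense of that of $\|u\|$.*

*Proof.* If $\mathrm{std}(y)=0$, letting $\ell\to0$ in (8) shows that $y=0$. Otherwise $\|\mathrm{std}(y)\|\le\|y\|\le C_1\|u\|$, and (12) follows from (8) with $\ell^2=\|\mathrm{std}(y)\|/(C_1\|u\|)$.

Suppose that $\|y-m\|\le\varepsilon$. Then $\|\mathrm{std}(y)\|\le\varepsilon$, and

$$\|\nabla y\|\|\nabla m\|\ge\langle y,Lm\rangle\ge\|\nabla m\|^2-\varepsilon\|Lm\|.$$

Thus (12) gives the lower bound in (13). For small $\ell$, Lemma 3 gives

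$$\|Rm-m\|\le C\ell^{1+H}\|\nabla m\|,\qquad\|ARm\|\le C\ell^{H-1}\|\nabla m\|.$$

Choosing $\ell$ so that the first bound equals $\varepsilon$ proves the upper bound. $\square$

For $H=1/2$, dividing a small tolerance $\varepsilon$ by $k^3$ therefore multiplies the necessary control by about $k$. The only state with zero variance is $y=0$.

### 2.2 The optimal cost and the optimal state

From now on $\alpha\ge0$, $0<\beta\le1$, and

$$\ell=\Big(\frac\beta{1+\alpha}\Big)^{1/4},\qquad\mu=\beta\Lambda_\ell^2=\frac{\beta}{(\ell+h+\delta)^{2-2H}}. \tag{14}$$

The number $\ell^{-2}$ is the shift that appears in the Schur complement approximation of [2]. If $h=\delta=0$, then $\mu=(1+\alpha)^{(1-H)/2}\beta^{(1+H)/2}$.

**Theorem 2.** *Assume (A1)–(A3). For every deterministic target $\bar y\in L^2(\mathcal D)$,*

$$\min\mathcal J\asymp\min_{m\in D(L)}\Big\{\|m-\bar y\|^2+\beta\|Lm\|^2+\mu\|\nabla m\|^2\Big\}. \tag{15}$$

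*The constants are independent of $\bar y$, $\alpha$, $\beta$, $h$, $\delta$ and $Y$.*

*Proof.* Since $\bar y$ is deterministic,

$$2\mathcal J(y,Ay)=\|\mathbb Ey-\bar y\|^2+\beta\big(\ell^{-4}\|\mathrm{std}(y)\|^2+\|Ay\|^2\big).$$

Given $m$, take $y=Rm$. Both $\|\mathbb Ey-m\|$ and $\|\mathrm{std}(y)\|$ are at most $\|y-m\|$, and $\ell^4\le\beta$. Lemma 3 therefore gives the upper bound in (15).

Given $y$, take $m=(I+\ell^2L)^{-1}\mathbb Ey$. By (3),

$$\ell^{-2}\|m-\mathbb Ey\|=\|Lm\|\le\|A\,\mathbb Ey\|_{\ell*}.$$

Also $\|\nabla m\|\le\|\nabla y\|$. Theorem 1 and $\ell^4\le\beta$ give the lower bound. $\square$

When $h=\delta=0$ we have $\beta\le\mu$. Hence, for a fixed nonzero deterministic target, the optimal cost tends to zero if and only if $\mu\to0$. For $H=1/2$ this condition reads $(1+\alpha)\beta^3\to0$.

We turn to the optimal pair $(y_\star,u_\star)$, now allowing random targets.

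**Theorem 3.** *Assume (A1)–(A3), and let $\bar y\in L^2(\mathcal D)\otimes L^2(\Omega)$. Then $\|y_\star\|\lesssim\|\bar y\|/(1+\mu)$.*

*If $\mathbb E\bar y\ne0$, there is $\ell_0>0$ such that*

$$\|y_\star\|\asymp(1+\mu)^{-1}\qquad\text{whenever }\ell+h\le\ell_0. \tag{16}$$

*If, in addition, $h=\delta=0$ and $\mu\ge1$, then*

$$\|u_\star\|\asymp\ell^{H-1}/\mu,\qquad\|\mathrm{std}(y_\star)\|\asymp\ell^{1+H}/\mu. \tag{17}$$

*Here $\ell_0$ and the constants in (16) and (17) may also depend on $\bar y$.*

*Proof.* Write $2\mathcal J=\mathcal E(y)-2\langle\bar y,y\rangle+\|\bar y\|^2$, where

$$\mathcal E(y)=\|\mathbb Ey\|^2+\beta\big(\ell^{-4}\|\mathrm{std}(y)\|^2+\|Ay\|^2\big)\ge\|y\|^2.$$

Then

$$\mathcal E(y_\star)=\langle\bar y,y_\star\rangle=\sup_{y\ne0}\frac{\langle\bar y,y\rangle^2}{\mathcal E(y)}.$$

Theorem 1 and the Poincaré inequality give

$$(1+\mu)\|y\|^2+\mu\|\nabla y\|^2\lesssim\mathcal E(y). \tag{18}$$

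Consequently

$$\mathcal E(y_\star)\lesssim\frac{\|\bar y\|^2}{1+\mu}, \tag{19}$$

and (18) then yields the first claim.

If $\mathbb E\bar y\neq0$, fix $\psi\in C_c^\infty(\mathcal D)$ with $\langle\bar y,\psi\rangle=1$, and let $m$ be its Ritz projection. Then $\|Lm\|\le\|\Delta\psi\|$ and $\|\nabla m\|\le\|\nabla\psi\|$. By Lemma 3 and Proposition 1,

$$\|Rm-\psi\|\le C_\psi(\ell+h),\qquad\mathcal E(Rm)\le C_\psi(1+\mu).$$

For small $\ell+h$ we have $\langle\bar y,Rm\rangle\ge1/2$. Hence $\|\bar y\|\|y_\star\|\ge\mathcal E(y_\star)\gtrsim(1+\mu)^{-1}$, which proves (16).

The upper bounds in (17) follow from (19), because $\beta^{-1}=\ell^{2H-2}/\mu$. By (12), (16) and the Poincaré inequality,

$$\|u_\star\|^{1+H}\|\mathrm{std}(y_\star)\|^{1-H}\gtrsim\mu^{-2}.$$

The corresponding product of the two upper bounds is exactly $\mu^{-2}$. Both are therefore attained up to constants. $\square$

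For fixed $\beta$, $h=\delta=0$ and $\mathbb E\bar y\ne0$, we obtain as $\alpha\to\infty$

$$\|y_\star\|\asymp\alpha^{-(1-H)/2},\qquad\|u_\star\|\asymp\alpha^{-(1-H)/4},\qquad\|\mathrm{std}(y_\star)\|\asymp\alpha^{-(3-H)/4}.$$

A large variance penalty thus removes the mean together with the variance. Roughness is the cause: if $\delta>0$, then $\mu$ stays bounded and (16) shows that the state does not decay.

### 2.3 The limit equation

In this subsection $h=\delta=0$ and $Y=L^2(\Omega)$. We also assume that $a$ is the restriction of a stationary field, that is, $a(x,\omega)=a(0,\tau_x\omega)$ for a measurable, measure-preserving action $\tau$ of $\mathbb R^d$. Ergodicity is not needed. All pairings are extended bilinearly to complex functions.

Equip the complex stationary fields with square integrable gradient with the norm $(\mathbb E|\phi|^2+\ell^2\mathbb E|\nabla\phi|^2)^{1/2}$. By the Lax–Milgram lemma, there is a unique $\chi_j$ in this space such that

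$$\mathbb E\big[\chi_j\phi+i\ell^2a\nabla\chi_j\cdot\nabla\phi\big]=\mathbb E[a\,\partial_j\phi]\qquad\forall\phi. \tag{20}$$

As usual [8, 13], this is equivalent to $\chi_j-i\ell^2\nabla\cdot(a\nabla\chi_j)=-\partial_ja$ holding almost surely in the sense of distributions.

Split $a$ on the right of (20) into its mollification at scale $\ell$ and a remainder, and integrate the first part by parts. By (A2), the right-hand side has dual norm $O(\ell^{H-1})$. Therefore

$$\mathbb E|\chi_j|^2+\ell^2\mathbb E|\nabla\chi_j|^2\lesssim\ell^{2H-2}. \tag{21}$$

Define the symmetric matrix

$$(\mathsf B_\ell)_{jk}=\mathrm{Re}\,\mathbb E[\chi_j\overline{\chi_k}].$$

Taking $\phi=\overline{\chi_k}$ in (20) shows that $\mathsf B_\ell$ is the symmetric part of the matrix $(\mathrm{Re}\,\mathbb E[a\,\partial_j\chi_k])_{jk}$.

**Theorem 4.** *Assume (A1)–(A3) with $h=\delta=0$ and $Y=L^2(\Omega)$, and let $a$ be stationary. For small $\ell$, all eigenvalues of $\mathsf B_\ell$ are comparable to $\ell^{2H-2}$. Fix $\bar y$ with $\mathbb E\bar y\ne0$, and let $\hat m\in H_0^1(\mathcal D)$ solve*

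$$\hat m-\beta\,\nabla\cdot(\mathsf B_\ell\nabla\hat m)=\mathbb E\bar y. \tag{22}$$

*Then $\|y_\star-\hat m\|/\|\hat m\|\to0$ as $\alpha\to\infty$, uniformly in $\beta\in(0,1]$.*

*Proof. Step 1: a two-scale expansion.* Fix a real $\psi\in C_c^\infty(\mathcal D)$. Let $w$, in the complexification of $W$, solve

$$\langle w,v\rangle+i\ell^2\mathcal B(w,v)=\mathcal B(\psi,v)\qquad\forall v\in W.$$

Put $\tilde w=\sum_j\chi_j\partial_j\psi$. Testing the distributional equation for $\chi_j$ with $v\,\partial_j\psi$ gives

$$\langle\tilde w,v\rangle+i\ell^2\mathcal B(\tilde w,v)-\mathcal B(\psi,v)=\mathbb E\int av\Delta\psi+i\ell^2\sum_j\mathbb E\int a(\chi_j\nabla v-v\nabla\chi_j)\cdot\nabla\partial_j\psi.$$

By (21), the right-hand side is at most $C_\psi\|v\|_\ell$ in modulus. Hence $\|w-\tilde w\|_\ell\le C_\psi$.

Let $m\in H_0^1(\mathcal D)$ be real. Since $\mathrm{Re}\,(1+i\ell^2\lambda)^{-1}=(1+\ell^4\lambda^2)^{-1}$, the spectral theorem gives

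$$\mathrm{Re}\,\mathcal B(m,w)=\ell^{-4}\langle m,\psi-R\psi\rangle.$$

On the other hand, $\int\partial_km\,\partial_j\psi$ is symmetric in $j$ and $k$. Stationarity and (21) therefore give

$$\mathrm{Re}\,\mathcal B(m,\tilde w)=\int\nabla m\cdot\mathsf B_\ell\nabla\psi+O_\psi(\ell^{H-1}\|\nabla m\|).$$

Using Lemma 2 for the last term, we conclude that

$$\Big|\ell^{-4}\langle m,\psi-R\psi\rangle-\int\nabla m\cdot\mathsf B_\ell\nabla\psi\Big|\le C_\psi\|Am\|_{\ell*}. \tag{23}$$

*Step 2: ellipticity.* The matrices $\ell^{2-2H}\mathsf B_\ell$ are bounded by (21). Let $\mathsf B$ be a limit point as $\ell\to0$, and take $m=\psi$ in (23). The right-hand side is $O_\psi(\ell^{H-1})$ by Lemma 1. By (11) and Theorem 1,

$$\ell^{-4}\langle\psi,\psi-R\psi\rangle=\|AR\psi\|^2+\ell^{-4}\|R\psi-\psi\|^2\gtrsim\ell^{2H-2}\|\nabla R\psi\|^2.$$

Since $R\psi\to\psi$ in $L^2$, lower semicontinuity gives $\int\nabla\psi\cdot\mathsf B\nabla\psi\gtrsim\|\nabla\psi\|^2$ for every $\psi$. Testing with oscillating functions shows that $\mathsf B\succeq cI$, with $c>0$ independent of the limit point.

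*Step 3: the equation for the mean.* Let $m=\mathbb Ey_\star$ and $z=y_\star-m$. The optimality condition is

$$\langle m,v\rangle+(1+\alpha)\langle z,v\rangle+\beta\langle Ay_\star,Av\rangle=\langle\bar y,v\rangle\qquad\forall v\in D(A).$$

Choose $v=R\psi$, for which $\beta A^2v=(1+\alpha)(\psi-R\psi)$. As $\langle z,\psi\rangle=0$, the terms containing $z$ cancel, and

$$\langle m,R\psi\rangle+\beta\ell^{-4}\langle m,\psi-R\psi\rangle=\langle\bar y,R\psi\rangle.$$

Theorem 1 and (19) give $\beta\|Am\|_{\ell*}\lesssim(\beta/\mu)^{1/2}\|\bar y\|=\ell^{1-H}\|\bar y\|$. Lemma 3 gives $\|R\psi-\psi\|\le C_\psi\ell^{1+H}$. By (23),

$$\langle m,\psi\rangle+\beta\int\nabla m\cdot\mathsf B_\ell\nabla\psi=\langle\mathbb E\bar y,\psi\rangle+O_\psi(\ell^{1-H}\|\bar y\|). \tag{24}$$

*Step 4: passage to the limit.* Consider any sequence with $\alpha\to\infty$ and $\beta\in(0,1]$, so that $\ell\to0$. Along a subsequence, $\ell^{2-2H}\mathsf B_\ell\to\mathsf B$ and $\mu/(1+\mu)\to\vartheta\in[0,1]$. By (19),

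$$(1+\mu)^2\|z\|^2\lesssim\frac{1+\mu}{1+\alpha}\|\bar y\|^2=\Big(\frac1{1+\alpha}+\ell^{2+2H}\Big)\|\bar y\|^2\to0.$$

It therefore suffices to show that $(1+\mu)m$ and $(1+\mu)\hat m$ have the same nonzero limit in $L^2(\mathcal D)$.

If $\vartheta>0$, both sequences are bounded in $H_0^1(\mathcal D)$. This follows from (18), (19) and the energy estimate for (22). By (22) and (24), both converge weakly to the unique solution $f\in H_0^1(\mathcal D)$ of

$$(1-\vartheta)f-\vartheta\,\nabla\cdot(\mathsf B\nabla f)=\mathbb E\bar y.$$

This solution is nonzero, and the convergence is strong in $L^2$ by Rellich's theorem.

If $\vartheta=0$, the same bounds show that $\mu\|\nabla m\|$ and $\mu\|\nabla\hat m\|$ tend to zero. Hence $m$ and $\hat m$ converge weakly in $L^2$ to $\mathbb E\bar y$. Finally, $\|\hat m\|\le\|\mathbb E\bar y\|$ and

$$\|m\|^2\le\mathcal E(y_\star)=\langle\bar y,m+z\rangle\to\|\mathbb E\bar y\|^2,$$

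so the convergence is strong. $\square$

Without randomness, the optimality system reduces to the fourth order equation $y+\beta L^2y=\bar y$. The limit (22) is of second order, and its principal part is generated by the fluctuations of $a$.

## 3 The parabolic control problem

We now replace (2) by the unsteady equation with zero initial value. As in [2], we discretize by the implicit Euler method:

$$u_k=d_\tau y_k+Ay_k,\qquad d_\tau y_k=\frac{y_k-y_{k-1}}\tau,\qquad y_0=0,\qquad k=1,\dots,n_t.$$

The cost is $\mathcal J_\tau=\tau\sum_kw_k\mathcal J(y_k,u_k)$, with targets $\bar y_k$ and weights $w_k\in[1/2,1]$. This includes the trapezoidal weights.

**Theorem 5.** *Assume (A1)–(A3), and let $\mu$ be given by (14). For arbitrary targets, the optimal state satisfies*

$$\sum_k\|y_{\star,k}\|^2\lesssim(1+\mu)^{-2}\sum_k\|\bar y_k\|^2.$$

*For deterministic targets,*

$$\min\mathcal J_\tau\asymp\min_{m_k\in D(L),\ m_0=0}\ \tau\sum_k\Big(\|m_k-\bar y_k\|^2+\beta\|d_\tau m_k+Lm_k\|^2+\mu\|\nabla m_k\|^2\Big).$$

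*The constants are independent of $\tau$, $n_t$ and the parameters listed in Theorem 2.*

*Proof.* Since $y_0=0$,

$$\sum_k\langle y_k-y_{k-1},Ay_k\rangle\ge\tfrac12\mathcal B(y_{n_t},y_{n_t})\ge0.$$

Consequently $\sum_k\|u_k\|^2$ lies between $\sum_k(\|d_\tau y_k\|^2+\|Ay_k\|^2)$ and twice this sum. The same holds with $L$ in place of $A$.

By (18), the quadratic part of $\mathcal J_\tau$ is therefore bounded below by a multiple of $(1+\mu)\tau\sum_k\|y_k\|^2$. The first claim follows as in Theorem 3.

For the second claim, apply the maps $m\mapsto Rm$ and $y\mapsto(I+\ell^2L)^{-1}\mathbb Ey$ from the proof of Theorem 2 at every time step. Both are linear, independent of $k$ and contractive in $L^2$. They preserve the zero initial value and do not increase the norm of the difference quotients. The remaining terms are estimated as in Theorem 2. $\square$

## 4 Two coefficients with exponential covariance

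Let $\mathcal D=(-1,1)^2$. Both coefficients in this section are built on the covariance used in [2],

$$\sigma^2\exp\big(-|x_1-x_1'|-|x_2-x_2'|\big),\qquad\sigma>0. \tag{25}$$

### 4.1 The truncated Karhunen–Loève expansion

Let

$$a=1+\sigma\sum_{i=1}^N\sqrt{\lambda_i}\,\varphi_i(x)\xi_i,$$

where $(\lambda_i,\varphi_i)$ are the leading eigenpairs of (25) with $\sigma=1$. The $\xi_i$ are independent, centred and uniformly distributed with variance one. Let $Y$ be the Legendre chaos space of total degree at most $n$, with $n\ge1$. We allow $N=\infty$, in which case we take the closure of this space.

Ellipticity of the Galerkin operator is commonly checked through $\sum_{i\le N}\sqrt{\lambda_i}\|\varphi_i\|_\infty$, see [14]. That sum diverges here as $N\to\infty$. We use instead the standard estimate for creation and annihilation operators, which does not depend on $N$.

**Proposition 2.** *If $2\sigma\sqrt n<1$, then (A1)–(A3) hold with $H=1/2$, $\delta=N^{-1}\log(1+N)$, and $c_0$ depending only on $\sigma$ and $n$. For $N=\infty$ they hold with $\delta=0$.*

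*Proof.* In the orthonormal Legendre basis $\{\psi_\nu\}$, multiplication by $\xi_i$ followed by projection onto $Y$ equals $T_i+T_i^*$. Here $T_i\psi_\nu=\gamma_{\nu_i}\psi_{\nu-e_i}$, with $\gamma_0=0$ and $\gamma_k^2=3k^2/(4k^2-1)\le k$. Hence $\sum_i|T_i\eta|_Y^2\le n|\eta|_Y^2$, and the Cauchy–Schwarz inequality gives

$$\Big\|\sum_ic_i(T_i+T_i^*)\Big\|\le2\sqrt n\Big(\sum_ic_i^2\Big)^{1/2}.$$

Since $\mathrm{Var}\,a(x)\le\sigma^2$, this proves (A1). It also gives $\|\mathbf a(x)-\mathbf a(x')\|\le2\sqrt n\,|a(x)-a(x')|_Y$. By the resolvent identity, (A2) then needs to be checked only for $a$. For $N=\infty$, (A2) and (A3) follow directly from (25), so let $N<\infty$.

The kernel $e^{-|s-s'|}$ on $(-1,1)$ has eigenvalues $\kappa_j=2/(1+\omega_j^2)$, where $(j-1)\pi/2<\omega_j<j\pi/2$. Its normalized eigenfunctions $\phi_j$ are multiples of $\cos\omega_js$ for odd $j$ and of $\sin\omega_js$ for even $j$; see [6]. Thus

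$$\kappa_j\asymp j^{-2},\qquad|\phi_j|\lesssim1,\qquad|\phi_j'|\lesssim j,\qquad|\phi_1|\gtrsim1.$$

The two-dimensional eigenvalues are the products $\kappa_j\kappa_k$. With $\rho=\lambda_N^{-1/2}$, the retained indices include all pairs with $jk\le c\rho$, and only pairs with $jk\le C\rho$. Counting these pairs gives $\delta\asymp1/\rho$. It follows that

$$|\nabla a(x)|_Y^2\lesssim\sum_{jk\le C\rho}\frac{j^2+k^2}{j^2k^2}\lesssim\frac1\delta.$$

Comparison with the full series gives $|a(x)-a(x')|_Y^2\lesssim r$. Together these two bounds prove (A2).

For (A3), assume by symmetry that $|x_1-x_1'|\ge r/\sqrt2$, and keep only the modes $(j,1)$ with $j\le c\rho$. We have

$$\sum_{j\le c\rho}\kappa_j|\phi_j(x_1)-\phi_j(x_1')|^2\ge2\big(1-e^{-|x_1-x_1'|}\big)-C\delta.$$

Since $\phi_1$ is Lipschitz and bounded away from zero, the triangle inequality yields

$$|a(x)-a(x')|_Y\ge c\,(r-C\delta)_+^{1/2}-Cr.$$

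This implies (A3) once $c_0$ is large enough. $\square$

The condition on $\sigma$ and $n$ covers the values $\sigma=0.1$ and $n\le4$ used in most of the experiments of [2].

**Corollary 2.** *Let $2\sigma\sqrt n<1$. Fix $\beta\in(0,1]$ and a target with nonzero mean. For all sufficiently large $\alpha$, all sufficiently small $h\geq0$ and all $N\le\infty$, the optimal stochastic Galerkin state satisfies*

$$\|y_\star\|\asymp\alpha^{-1/4}+h+\frac{\log(1+N)}N,$$

*with constants independent of $\alpha$, $h$ and $N$.*

*Proof.* By Proposition 2, $\mu=\beta/(\ell+h+\delta)\ge\beta/3$. Now apply (16). $\square$

Thus the computed state has the same order of magnitude as the state with $h=0$ and $N=\infty$ if and only if

$$h\lesssim\alpha^{-1/4}\qquad\text{and}\qquad N\gtrsim\alpha^{1/4}\log\alpha.$$

For any fixed discretization, the nonzero state that remains as $\alpha\to\infty$ is an artefact of the mesh and the truncation.

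### 4.2 A two-phase coefficient

Let $0<\sigma<1$ and $a=1+\sigma S_1(x_1)S_2(x_2)$. Here $S_1$ and $S_2$ are independent, stationary, $\pm1$-valued processes that change sign on Poisson point sets $J_1$ and $J_2$ of intensity $1/2$. This field is stationary and uniformly elliptic, and its covariance is exactly (25). Theorem 4 therefore applies with $H=1/2$, and the tensor can be computed.

**Proposition 3.** *As $\ell\to0$,*

$$\ell\,\mathsf B_\ell=b_\sigma I+O(\ell^{1/2}),\qquad b_\sigma=\frac{\sqrt2\,\sigma^2}{\sqrt{1+\sigma}+\sqrt{1-\sigma}}.$$

*Proof.* By the symmetries of the field, $\mathsf B_\ell=\mathbb E|\chi_1|^2\,I$. For $s\in J_1$ and fixed $x_2\notin J_2$, let $a_s$ be the step function of $x_1$ that equals $a_\pm=a(s\pm0,x_2)$ for $\pm(x_1-s)>0$. The function

$$f_s=-\frac{a_+-a_-}{\sqrt i\,\ell\,(\sqrt{a_+}+\sqrt{a_-})}\exp\Big(-\frac{|x_1-s|}{\ell\sqrt{ia_\pm}}\Big)$$

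solves $f_s-i\ell^2\partial_1(a_s\partial_1f_s)=-\partial_1a_s$. Direct integration gives $\int|f_s|^2dx_1=2b_\sigma/\ell$. Moreover,

$$|f_s|+\ell|\partial_1f_s|\le e_s:=C\ell^{-1}e^{-c|x_1-s|/\ell}.$$

Campbell's formula gives $\mathbb E\sum_se_s^2\lesssim\ell^{-1}$ and $\mathbb E\sum_{s\ne s'}e_se_{s'}\lesssim1$.

Put $\zeta(x_2)=\min\{1,\mathrm{dist}(x_2,J_2)/\ell\}$, so that $\mathbb P(\zeta<1)\lesssim\ell$, and let $\tilde\chi=\zeta\sum_sf_s$. Then $\mathbb E|\tilde\chi|^2=b_\sigma/\ell+O(1)$, and

$$\tilde\chi-i\ell^2\nabla\cdot(a\nabla\tilde\chi)+\partial_1a=(1-\zeta)\partial_1a-i\ell^2(\partial_1g_1+\partial_2g_2),$$

where

$$g_1=\zeta\sum_s(a-a_s)\partial_1f_s,\qquad g_2=a\zeta'\sum_sf_s.$$

We show that this residual has dual norm $O(1)$ for the norm used in (20).

- The first term equals $\sigma(1-\zeta)S_2\,\partial_1S_1$. Splitting $S_1$ as in the proof of (21) and using independence, its dual norm is $O(\ell^{-1/2}\,\mathbb P(\zeta<1)^{1/2})=O(1)$.
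- Again by independence, $\ell^2\mathbb E|g_2|^2\lesssim\mathbb P(\zeta<1)\,\mathbb E(\sum_se_s)^2\lesssim1$.
- We have $a=a_s$ at $x_1$ unless another point of $J_1$ lies between $s$ and $x_1$. Given $s$, this has probability at most $|x_1-s|$. Hence $\ell^2\mathbb E|g_1|^2\lesssim1+\ell^{-2}\int|r|e^{-2c|r|/\ell}dr\lesssim1$.

It follows that $\mathbb E|\chi_1-\tilde\chi|^2\lesssim1$, and so $\mathbb E|\chi_1|^2=b_\sigma/\ell+O(\ell^{-1/2})$. $\square$

Step 4 in the proof of Theorem 4 uses only the limit of $\ell\,\mathsf B_\ell$. For this coefficient, (22) may therefore be replaced by the explicit equation

$$\hat m-b_\sigma\,(1+\alpha)^{1/4}\beta^{3/4}\,\Delta\hat m=\mathbb E\bar y.$$

**Remark 1.** For $\sigma=0.1$ and $\beta=10^{-4}$, the factor in front of the Laplacian is about $7\cdot10^{-6}(1+\alpha)^{1/4}$. The decay of the mean is thus slow, and our results do not conflict with the good tracking reported in [2] for $\alpha=1$. They concern the dependence on the parameters, and we have not carried out numerical experiments.

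## 5 Conclusions and outlook

For uniformly elliptic coefficients satisfying a two-sided power law for their increments, we have found the sharp order of the trade-off between the size of the control and the standard deviation of the state. The variance penalty acts on the length scale $(\beta/(1+\alpha))^{1/4}$ and converts the roughness of the coefficient into an $H^1$ penalty. The mesh size and the resolution of the random field enter the weight of this penalty in the same way as that length does. A discretization reproduces the correct weight, up to constants, exactly when it resolves this scale.

The limit equation has been established only for stationary, bounded coefficients, without discretization and without a convergence rate. Lognormal coefficients, nonconvex domains and controls restricted to a subdomain or to the boundary are not covered by our arguments.
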